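# Sensitivity Bounds for First Fit Decreasing and Best Fit Decreasing

Claude

*Autonomous unpublished manuscript*

We study how the number of bins used by the first fit decreasing (FFD) and best fit decreasing (BFD) heuristics reacts to small changes of the input. We show that deleting one of $n$ items can make FFD use $\Omega(n\log\log n/\log n)$ additional bins, and that this order is the largest possible. In contrast, one item changes the BFD count by only $O(n^{1-\delta})$, for an absolute constant $\delta>0$. The upper bounds come from Lipschitz estimates for lists whose items have size at least $\varepsilon$. Finally, we determine the optimal distribution-free rate of convergence of FFD on independent, identically distributed items. We also show that estimating its bin count within $\varepsilon n$ takes $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ probes into an unsorted list.

## 1. INTRODUCTION

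This paper concerns the stability of the two classical decreasing heuristics for bin packing. When an item is deleted, the optimal number of bins stays the same or drops by one. A greedy heuristic may react by revising a long chain of later decisions. We ask how far the number of bins can move as a result.

An instance is a list $L$ of items with sizes in $(0,1)$, to be packed into bins of capacity one. The least possible number of bins is $\mathrm{OPT}(L)$, and the unused capacity of a bin is its *room*. Both heuristics treat the items from largest to smallest. *First fit decreasing* (FFD) selects the leftmost bin with enough room, and *best fit decreasing* (BFD) selects a bin with the least sufficient room. Each uses at most $\frac{11}{9}\mathrm{OPT}(L)+O(1)$ bins (Johnson *et al.*, 1974), which limits the effect of one item only to $\frac29\mathrm{OPT}(L)+O(1)$.

Two lines of earlier work bear on the question. The first is the study of *anomalies*. Graham (1972) observed that fitting heuristics may need more bins on an easier list, and Murgolo (1988) investigated this behavior systematically. The second is probabilistic analysis. Precise results are known for special distributions (Bentley *et al.*, 1984). For an arbitrary fixed distribution, Rhee and Talagrand (1989a, 1989b) proved that the number of bins per item converges completely to a constant, for BFD and for FFD. Their theorems are the closest predecessors of our upper bounds. We know of no earlier determination of the order of the largest one-item anomaly, or of the rate in their theorem for FFD.

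Our starting point is the work of Anderson, Mayr, and Warmuth (1989) on parallel bin packing. They showed that FFD can simulate circuits with fan-out and is therefore $\mathcal P$-complete. They also showed that if all items have size at least $\varepsilon$, the bins fall into $(1/\varepsilon)^{O(1)}$ monotone runs, and they used these runs to construct the packing in parallel. Their first result suggests that FFD can amplify a perturbation, and their second suggests that it has only limited opportunities to do so. We turn these two suggestions into matching bounds, which need no complexity assumption.

Let $Q_L(x)$ be the number of items of $L$ with size at least $x$. We measure perturbations by
$$d(L,L')=\max_{x>0}|Q_L(x)-Q_{L'}(x)|.$$
Inserting, deleting, or resizing an item gives $d\le1$. The shifting argument of Fernandez de la Vega and Lueker (1981) shows that $|\mathrm{OPT}(L)-\mathrm{OPT}(L')|\le d(L,L')$. For a heuristic $A$, let $A(L)$ be the number of bins it uses. Let $K_A(\varepsilon)$ be the least $K$ such that
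$$|A(L)-A(L')|\le K\,d(L,L')$$
for all lists whose items have size at least $\varepsilon$. It is not evident that this constant is finite.

Our main results are that
$$K_{\rm FFD}(\varepsilon)=(1/\varepsilon)^{\Theta(1/\varepsilon)}\qquad\text{and}\qquad K_{\rm BFD}(\varepsilon)\le(1/\varepsilon)^{O(1)}$$
as $\varepsilon\to0$. For unrestricted lists of at most $n$ items, the largest effect of one item on FFD is $\Theta(n\log\log n/\log n)$. For BFD it is $O(n^{1-\delta})$, with a small $\delta>0$ whose best value we do not determine. Thus the two heuristics, in spite of their common performance bound, differ sharply in stability. In the last section we show that the best rate of convergence of FFD that is valid uniformly over all distributions is $\Theta(\log\log n/\log n)$. We also show that the FFD count is exponentially harder to estimate by sampling than the BFD count.

Like Anderson *et al.*, we use two descriptions of first fit. In the item-by-item description, each item looks for a bin. In the bin-by-bin description, each bin in turn repeatedly takes the earliest, and hence a largest, remaining item that fits. The two produce the same packing.

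## 2. LOWER BOUND PROOF FOR FFD

In this section we construct lists on which FFD doubles a perturbation many times in succession.

**THEOREM 1.** *For every sufficiently large integer $R$ there are a number $\varepsilon_R=\Theta(\log R/R)$, a list $L$ with $2^R\le|L|\le5\cdot2^R-2$, and a size $\alpha$, such that $\alpha$ and all sizes in $L$ exceed $\varepsilon_R$, and the following holds. For integers $0\le x\le N$, let $L(N,x)$ consist of $N$ copies of $L$ and $x$ items of size $\alpha$. Then FFD packs $L(N,0)$ into $N(2^R-1)$ full bins, and*
$$\mathrm{FFD}(L(N,x))\ge N(2^R-1)+\varepsilon_R2^Rx .$$
*If an item of size $1-\alpha$ is added to $L(1,1)$, it is the largest item, and FFD packs the resulting list into $2^R$ full bins.*

*Proof.* Put $C=\lceil80R/\ln R\rceil$ and $\varepsilon_R=1/(40C)$. For large $R$ we have $C\le R\le(C\ln C)/40$. We work with bins of capacity $4C$ and divide all sizes by $4C$ at the end.

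As in the reduction of Anderson *et al.*, we first allow bins with prescribed rooms and then show how to create these rooms. The first stage is a doubling chain. Berndt, Jansen, and Lassota (2020) use a related chain of nearly equal sizes to study the sensitivity of optimal solutions of integer programs.

The *small* sizes are
$$a_t=\frac{1+4^{-t-1}}{10}\qquad(0\le t\le R),$$
and $\alpha=a_0$. For $1\le t\le R$ put $\sigma_t=2a_t<\frac14$. Then
$$0<\sigma_t-a_{t-1}=\frac{1-2\cdot4^{-t-1}}{10}<\frac1{10}.$$
*Group* $t$ consists of $2^{t-1}N$ bins of room $\sigma_t$, and the groups appear in the order $1,\dots,R$. There are $x$ items of size $a_0$, and $2^tN$ items of size $a_t$ for each $t\ge1$.

We claim that when group $t$ is reached, the remaining small items are $2^{t-1}x$ copies of $a_{t-1}$ and all copies of $a_t,\dots,a_R$. This holds for $t=1$. If it holds for $t$, the first $2^{t-1}x$ bins of the group take one $a_{t-1}$ each and can take nothing more. The other $2^{t-1}(N-x)$ bins take two copies of $a_t$ each, which leaves $2^tx$ copies. Hence $2^Rx$ items remain after the last group. They are larger than $\frac1{10}$, so they need at least $2^Rx/(40C)$ further bins. If $x=0$, all bins are full.

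In the second stage we create the rooms without using any further items smaller than $1$. Call a pair $(k,i)$ of positive integers *good* if $k\le\sqrt C/2$, $i\le C/(4k)$, and $C-i$ is congruent modulo $k$ to an integer $\varrho\in[k/2,k]$. For each $k\le\sqrt C/2$, the number of good pairs is at least
$$\frac k2\left\lfloor\frac{C}{4k^2}\right\rfloor\ge\frac{C}{16k}.$$
So for large $R$ there are at least $\frac C{16}\ln(\sqrt C/2)\ge R$ good pairs. Put $R_1=R-C+1$, and let $(k_t,i_t)$, $1\le t\le R_1$, be the first $R_1$ good pairs in lexicographic order. Define
$$w_t=\frac{C-i_t-\sigma_t}{k_t}\quad(t\le R_1),\qquad i_t=C+t-R_1\quad(R_1<t\le R).$$
For each bin of group $t$ we add the items in Table I. Their total size is $4C-\sigma_t$.

**TABLE I.** Items that prepare one bin of group $t$

| | Base | Spacers | Ruler |
|---|---|---|---|
| $t\le R_1$ | $3C$ | $k_t$ items of size $w_t$ | $i_t$ |
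| $t>R_1$ | $4C-i_t-\sigma_t$ | none | $i_t$ |

These items have three properties.

1. The bases exceed $2C$ and are non-increasing in $t$. All other items are smaller than $2C$.
2. For $t\le R_1$ we have $(k_t+1)(i_t+\sigma_t)<4k_ti_t\le C$. Hence $i_t+\sigma_t<w_t$ and $C/(k_t+1)<w_t<C/k_t$. By the lexicographic order, the $w_t$ are strictly decreasing.
3. The fractional part of $w_t$ is $(\varrho-\sigma_t)/k_t>3\varrho/(4k_t)\ge\frac38$.

Consider a bin of group $t$, and assume that each earlier bin took just its own items from Table I, together with small items. By property 1, the bin takes its base.

Suppose $t\le R_1$. The room is now $C$, so neither a base nor a ruler of a group after $R_1$ fits. By property 2, the largest remaining item that fits is $w_t$, and the bin takes exactly $k_t$ copies. Its room is then $i_t+\sigma_t$. If $t>R_1$, the bin has this room immediately after taking its base.

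By property 3, no item lies in $(i_t,i_t+\sigma_t]$. So the bin takes its ruler and is left with room $\sigma_t$, into which only small items fit. This completes the induction, and the small items are packed as in the first stage.

The list $L=L(1,0)$ has $4(2^R-1)$ items other than spacers, and at most $2^{R_1}\sqrt C/2\le2^R$ spacers. This gives the bounds on $|L|$. Finally, if an item of size $4C-a_0$ is added to $L(1,1)$, it shares the first bin with $a_0$, and the rest of the list is $L(1,0)$. ■

The largest $R$ with $\varepsilon_R\ge\varepsilon$ is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. Comparing $L(1,0)$ with $L(1,1)$ therefore gives
$$K_{\rm FFD}(\varepsilon)\ge\varepsilon_R2^R=(1/\varepsilon)^{\Omega(1/\varepsilon)}.$$

## 3. THE EFFECT OF A SINGLE ITEM

The construction above is best possible up to the constant in the exponent, and nothing comparable exists for BFD.

**THEOREM 2.** *For $0<\varepsilon\le\frac12$,*
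$$K_{\rm FFD}(\varepsilon)\le(1/\varepsilon)^{O(1/\varepsilon)}\qquad\text{and}\qquad K_{\rm BFD}(\varepsilon)\le(1/\varepsilon)^{O(1)}.$$

Sections 4 and 5 contain the proof. We first draw the consequences for unrestricted lists. From now on, $A$ stands for FFD or BFD. Let $L^\varepsilon$ be the sublist of items of size at least $\varepsilon$, and let $\mathrm{size}(L)$ be the total size of $L$. The next lemma is standard; compare Lemma 3.1 of Anderson *et al.*

**LEMMA 3.1.** *For $0<\varepsilon\le\frac12$,*
$$0\le A(L)-\max\{A(L^\varepsilon),\mathrm{size}(L)\}\le2\varepsilon\,\mathrm{size}(L)+1.$$

*Proof.* The first inequality is clear. If $A(L)>A(L^\varepsilon)$, the last bin was started by an item smaller than $\varepsilon$. Every other bin then has room less than $\varepsilon$, so $A(L)\le\mathrm{size}(L)/(1-\varepsilon)+1$. ■

Since $\mathrm{size}(L)=\int_0^1Q_L(x)\,dx$, the total sizes of two lists differ by at most their distance. Also $K_A(\varepsilon)\ge1$. Thus, for arbitrary lists,
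$$|A(L)-A(L')|\le K_A(\varepsilon)\,d(L,L')+2\varepsilon\max\{\mathrm{size}(L),\mathrm{size}(L')\}+1.\tag{1}$$
Define
$$\eta_{\rm FFD}(n)=\frac{c\log\log n}{\log n},\qquad\eta_{\rm BFD}(n)=n^{-\delta}.$$
By Theorem 2, we can fix absolute constants $c$ and $\delta>0$ so that, for all large $n$,
$$K_A(\eta_A(n))\le n^{1/4}\qquad\text{and}\qquad\eta_A(n)\ge n^{-1/8}.\tag{2}$$

**THEOREM 3.** *Inserting, deleting, or resizing one item of a list with $\mathrm{OPT}(L)\le n$ changes the FFD count by $O(n\log\log n/\log n)$ and the BFD count by $O(n^{1-\delta})$. Conversely, for every large $n$ there is a list of at most $n$ items that FFD packs into full bins, and for which deleting the largest item increases the FFD count by $\Omega(n\log\log n/\log n)$.*

*Proof.* For the upper bounds, apply (1) and (2) with $\varepsilon=\eta_A(n)$. For the lower bound, take the last list of Theorem 1 with $R=\lfloor\log_2(n/5)\rfloor$. The deletion raises the count by at least $\varepsilon_R2^R-1$. ■

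The bound for FFD is thus tight both in terms of the number of items and in terms of the optimal number of bins.

## 4. STABILITY FOR BIG ITEMS

We may assume that $\varepsilon=2^{-H}$ for an integer $H\ge1$. The interval $I_i=[2^{-i},2^{-i+1})$, $i\ge0$, is called a *range*. Following Anderson *et al.*, we call the packing of the items in $I_i$ *phase* $i$.

Both parts of Theorem 2 will follow from one lemma about best fit. We let best fit operate on a finite set of bins with rooms at most one. Ties are broken arbitrarily, and an item that fits nowhere is *rejected*. The *state* of an execution is the function $G$, where $G(r)$ is the number of bins with room at least $r$. The distance between two states is
$$\Psi=\sup_{r>0}\ r\,|G(r)-G'(r)|.$$
Consider the bins that receive an item in phase $i$, and their rooms at the start of that phase. The number of ranges $I_l$ with $l<i$ that contain such a room is the *spread* of the phase.

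**LEMMA 4.1.** *There is an absolute constant $\kappa\ge1$ with the following property. Let two executions of best fit process non-increasing lists $X,X'$ in phase $i$, with spreads $\lambda,\lambda'$, and let them reject $Y,Y'$. Let $\Psi$ and $\Psi^+$ be the distances between their states before and after the phase. Then*
$$\Psi^++2^{-i}d(Y,Y')\le\kappa^{\lambda+\lambda'+1}\bigl(\Psi+2^{-i}d(X,X')+1\bigr).$$

We prove this lemma in the next section. Here and there we use the following observation.

(O) During phase $i$, best fit uses the bins of room at least $2^{-i+1}$ in non-decreasing order of room. It starts another such bin only after the room of the previous one has fallen below $2^{-i+1}$.

Indeed, each of these bins can hold any item of the phase, and placing an item only makes the smallest room smaller.

Now let $L,L'$ have all sizes at least $\varepsilon$, and let $d=d(L,L')\ge1$. Their parts in any one range have distance at most $2d$. We give each execution $n=\max\{|L|,|L'|\}$ empty bins.

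*Proof of Theorem 2 for BFD.* In one execution, let $\lambda_i$ be the spread of phase $i$. Let $P_i$ be the number of ranges $I_l$, $l<i$, that contain the room of some bin when phase $i$ starts. Then $P_1=1$.

By (O), all but at most one of the $\lambda_i$ ranges used in phase $i$ lose all their original bins. At most one bin used in the phase retains room at least $2^{-i+1}$. Allowing also for the new range $I_i$, we get $P_{i+1}\le P_i-\lambda_i+3$. Hence
$$\sum_{i\le H}\lambda_i\le3H+1\le4H,$$
and the same holds for the other execution.

Let $\Psi_i$ be the distance between the states at the start of phase $i$. Then $\Psi_1=0$, and Lemma 4.1 gives $\Psi_{i+1}\le\kappa^{\lambda_i+\lambda_i'+1}(\Psi_i+2d)$. Thus $\Psi_{H+1}\le2H\kappa^{9H}d$. Since $\mathrm{BFD}(L)=n-G(1)$ in the final state, $K_{\rm BFD}(\varepsilon)\le2H\kappa^{9H}$. ■

For FFD, we cut the sequence of bins into intervals on which first fit coincides with best fit. Call a bin *live* while its room is at least $\varepsilon$. An interval of consecutive bins is *regular* if the item-by-item execution of FFD satisfies two conditions.

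1. At every moment, the rooms of the live bins of the interval are non-decreasing from left to right.
2. For every $i$, consider the bins of the interval that receive an item in phase $i$. Their rooms at the start of that phase meet at most three ranges $I_l$ with $l<i$.

A single bin is regular, and so is every subinterval of a regular interval. The next lemma is our counterpart of the bound on the number of runs given by Anderson *et al.*

**LEMMA 4.2.** *If all items have size at least $\varepsilon=2^{-H}$, the bins can be partitioned into at most $4H/\varepsilon+1$ regular intervals.*

*Proof.* Divide each of $I_1,\dots,I_H$ into $2/\varepsilon$ half-open *classes* of equal length. Two sizes $x,y$ in one class satisfy $|x-y|\le\varepsilon x/2$. Call a bin *critical* if, for some class, it is the last bin containing an item of that class. There are at most $2H/\varepsilon$ critical bins, so it suffices to prove that an interval without critical bins is regular. Fix such an interval.

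Let $x_{j,g}$ be the $g$th item of bin $j$, and let $\rho_{j,g}$ be the room of that bin after $g$ items. Say that bins $j$ and $k$ *agree up to* $g$ if, for every $l\le g$, the items $x_{j,l}$ and $x_{k,l}$ exist and lie in the same class. In that case $|\rho_{j,g}-\rho_{k,g}|\le\varepsilon/2$, since the items of a bin have total size at most one.

Suppose that bins $j$ and $k$ of the interval agree up to $g$, and that bin $j$ is still live after receiving an item $x=x_{j,g+1}$. Then $\rho_{k,g}\ge x+\varepsilon/2$, so every item in the class of $x$ fits into this room. Some item of that class is packed beyond the interval, because no bin of the interval is critical. The bin-by-bin description now yields two conclusions.

(a) Bin $k$ has a $(g+1)$st item, whose class is at least as high as that of $x$.

(b) If $k<j$, this item precedes $x$ in the list, since $x$ itself was available to bin $k$.

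Applying (a) in both directions, we see by induction on $g$ that any two bins of the interval that are live after $g$ items agree up to $g$.

For condition 1, let bins $k<j$ both be live at some moment, holding $g_k$ and $g_j$ items. If $g_k<g_j$, then by (b) the item $x_{k,g_k+1}$ precedes $x_{j,g_k+1}$. This is impossible, because the latter has been packed and the former has not. So $g_k\ge g_j$, and (b) gives $x_{k,l}\ge x_{j,l}$ for $l\le g_j$. Hence bin $k$ has no more room than bin $j$.

For condition 2, put $u=2^{-i}\ge\varepsilon$. Let bins $j$ and $k$ start phase $i$ with $g_j$ and $g_k$ items and with rooms at least $4u$, and let both receive an item in the phase. Both are live after their next item. If $g_j<g_k$, they agree up to $g_j+1$, which contradicts $x_{j,g_j+1}<2u\le x_{k,g_j+1}$. By symmetry, $g_j=g_k$. The two rooms therefore differ by at most $\varepsilon/2$, so all such rooms meet at most two ranges. The range $[2u,4u)$ is the third. ■

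*Proof of Theorem 2 for FFD.* Let $L_j$ consist of the items of $L$ that FFD does not put into bins $1,\dots,j$, and define $L'_j$ likewise. Let $D_i(j)$ be the distance between the parts of $L_j$ and $L_j'$ in $I_i$. Put $\gamma=\kappa^7$ and
$$\Phi(j)=\max_{1\le i\le H}\ (2\gamma)^{-i}\bigl(2^{-i}D_i(j)+1\bigr).$$
Then $\Phi(0)\le d$.

Suppose that the interval $j+1,\dots,k$ is regular for both lists. Only live bins can receive items. By condition 1, the packing of these bins is therefore an execution of best fit on $L_j$ that rejects $L_k$. By condition 2, every phase has spread at most three. The same holds for $L'$.

Let $\Psi_i$ be the distance between the states of these two executions at the start of phase $i$. Then $\Psi_1=0$, and Lemma 4.1 gives
$$\Psi_{i+1}+2^{-i}D_i(k)\le\gamma\bigl(\Psi_i+(2\gamma)^i\Phi(j)\bigr).$$
By induction, $\Psi_i\le(2\gamma)^i\Phi(j)$, and the right side is at most $(2\gamma)^{i+1}\Phi(j)$. Since also $1\le(2\gamma)^i\Phi(j)$, we obtain
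$$\Phi(k)\le3\gamma\,\Phi(j).$$

The common refinement of the two partitions from Lemma 4.2 has at most $8H/\varepsilon+1$ intervals. Consequently $\Phi(j)\le(3\gamma)^{8H/\varepsilon+1}d$ for every $j$. Take $j=\mathrm{FFD}(L)$. Then $L_j$ is empty, and
$$\mathrm{FFD}(L')-\mathrm{FFD}(L)\le|L_j'|=\sum_{i=1}^HD_i(j)\le H(4\gamma)^H\Phi(j)\le2^{O(H/\varepsilon)}d.$$
Exchanging $L$ and $L'$ completes the proof. ■

The order of the bound in Lemma 4.2 cannot be improved. Just before the small items of Section 2 are packed, the live bins have rooms $\sigma_1>\dots>\sigma_R$, so at least $R$ regular intervals are needed.

## 5. A SINGLE PHASE OF BEST FIT

It remains to prove Lemma 4.1. When the item sizes are within a factor of two, a bin acts monotonically on the list of remaining items. If the bins are also sorted by room, a surplus of items can be offset by a shift of the bins, and monotonicity preserves the comparison from then on. We first carry out this argument for an arbitrary window of sizes.

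**LEMMA 5.1.** *Let $0<a<b\le\min\{2a,1\}$. Let two executions of best fit start in states $G,G'$ and process non-increasing lists $X,X'$ with sizes in $[a,b)$. Let them reject $Y,Y'$ and end in states $G_+,G'_+$. Suppose that*

- *$r|G(r)-G'(r)|\le\psi$ for all $r\ge a$;*
- *the bins that start with room at least $b$ and receive an item, in either execution, have their initial rooms in at most $\nu$ ranges altogether.*

*Put $Z=25^{\nu+1}(\psi+a\,d(X,X')+1)$. Then*

(i) *$d(Y,Y')\le Z/a$;*

(ii) *for $b-a\le r\le a$, the numbers $G(r)-G_+(r)$ and $G'(r)-G'_+(r)$ differ by at most $Z/a$;*

(iii) *for $r\ge b$, we have $|G_+(r)-G'_+(r)|\le Z/r$.*

*Proof.* Call a bin *tight* while its room is in $[a,b)$ and *loose* while its room is at least $b$. Other bins receive nothing. A tight bin that receives an item is left with room less than $b-a\le a$.

*Passing to first fit.* Sort the bins by non-decreasing initial room and consider first fit. At all times the loose bins form a sorted final segment. So first fit, like best fit, puts an item into a tight bin if possible, and otherwise into a loose bin of least room, if there is one.

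A tight bin that can hold the current item can hold every later item, so such bins are interchangeable. More precisely, it follows by induction that, when an item $x$ is about to be packed, the two rules have the same loose rooms, the same tight rooms below $x$, and the same number of tight rooms at least $x$. They therefore reject the same items and make the same placements into loose bins. They also give the same values $G_+(r)$ for the $r$ in (ii) and (iii). We may thus analyze first fit on the sorted bins, one bin at a time.

*The action of one bin.* A *request* $\rho$ removes from a list a largest item of size at most $\rho$, if there is one. This changes the counting function $Q$ into
$$y\mapsto\max_{z\ge y}\bigl(Q(z)-\mathbf 1[\rho\ge z]\bigr),$$
because the value at $y$ drops exactly when $[y,\rho]$ contains an item. Iterating gives a formula familiar from parking and queueing problems. If $U(z)$ is the number of requests in a sequence that are at least $z$, then the sequence changes $Q$ into
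$$y\mapsto\max_{z\ge y}\bigl(Q(z)-U(z)\bigr).\tag{3}$$
The induction step uses only that $\mathbf 1[\rho\ge z]$ is non-increasing in $z$.

Let $V=(v_1\ge v_2\ge\cdots)$ be a list with sizes in $[a,b)$, and put $v_g=a$ for $g>|V|$. Let $T_sV$ be the list left over by a bin of room $s$. For $z>0$ define
$$h(s,V,z)=\#\{g\ge0:\ s-v_1-\dots-v_g\ge z\}.$$
The bin has the same effect as the requests $s,\ s-v_1,\ s-v_1-v_2,\dots$. To see this, let $k$ be the length of the longest prefix of $V$ that fits. The first $k$ requests remove this prefix. If $k=|V|$, nothing remains. Otherwise the next request is less than $v_{k+1}<b$. It removes the one further item that the bin takes, if there is one, and all later requests are negative. So $T_sV$ is given by (3) with $U=h(s,V,\cdot)$.

Write $V\preceq V'$ if $Q_V\le Q_{V'}$. This implies $v_g\le v_g'$ for all $g$. Hence, by (3),
$$s\ge s',\ V\preceq V'\quad\Longrightarrow\quad h(s,V,\cdot)\ge h(s',V',\cdot)\ \text{ and }\ T_sV\preceq T_{s'}V'.\tag{4}$$
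The same description shows that if $T_sV$ is non-empty and $b-a\le r\le a$, then
$$\mathbf 1[\text{final room}<r]=1+(\text{number of items taken})-h(s,V,r).\tag{5}$$
Indeed, if the bin takes an item after the prefix, then $h=k+1$ and its final room is less than $r$. If it does not, then $h=k+\mathbf 1[\text{final room}\ge r]$.

*The initially tight bins.* Put $D=d(X,X')$ and $W_0=\psi+aD+1$. Each tight bin makes just one request that is at least $a$, namely its room. For these bins together, $U(z)=G(z)-G(b)$ on $[a,b)$, and $U(z)=0$ for $z\ge b$. By (3), the lists that they leave in the two executions have distance at most $D+2\psi/a$.

For $r$ as in (ii), the number of these bins whose room falls below $r$ is the number of items they take. It differs between the executions by at most $2D+2\psi/a\le2W_0/a$.

*Shifting the loose bins.* Consider the bins with initial room in an interval $[S,S^*)$, where $b\le S\le1$ and $S^*$ may be infinite. Let their rooms be $s_1\le\dots\le s_J$. Let $V_0$ be the list that reaches them, and let $V_j=T_{s_j}V_{j-1}$. Bin $j$ receives an item exactly when $V_{j-1}$ is non-empty. Let $m$ be the number of such bins. Primes denote the same objects in the other execution. Put
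$$E=d(V_0,V_0'),\qquad W=\psi+aE+1,\qquad q=\left\lfloor\frac{2\psi+4aE}{S}\right\rfloor+1\le\frac{4W}S.$$

The numbers of rooms in any interval $[S,y)$ differ between the executions by at most $2\psi/S\le q$. Therefore $1\le j\le J-q$ implies $j\le J'$ and $s_{j+q}\ge s_j'$.

Each of these bins takes at least the first $\lfloor S/b\rfloor\ge S/(4a)$ items of its list, or else the whole list. If $q\le J$, it follows that $Q_{V_q}\le\max\{0,Q_{V_0}-E\}\le Q_{V_0'}$. Induction with (4) gives
$$V_{j+q}\preceq V'_j\qquad(0\le j\le J-q).\tag{6}$$
If $m>q$, then $V'_{m-q-1}$ is non-empty and $m-q\le J'$, so $m'\ge m-q$. By symmetry,
$$|m-m'|\le q.\tag{7}$$

Now assume $S^*\le2S$. All values of $h$ for these bins are then at most $p=3S/a$, and $qp\le12W/a$. Put
$$U(z)=\sum_{j\le m}h(s_j,V_{j-1},z).$$
By (4) and (6), term $j+q$ of $U(z)$ is at least term $j$ of $U'(z)$. By (7), at most $2q$ terms of $U'(z)$ are left unmatched. With the symmetric statement, this gives $|U(z)-U'(z)|\le2qp$.

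By (3), the lists leaving these bins have distance at most $E+2qp$. Thus passing through the bins increases the quantity $W$ by a factor of at most $25$.

For $r$ as in (ii), sum (5) over the $m$ bins used. The number of them whose room falls below $r$ is
$$m+|V_0|-|V_m|-U(r),$$
up to an error of at most $p$ from the last bin. Between the executions this number differs by at most
$$q+E+(E+2qp)+2qp+2p\le2E+7qp\le86W/a.$$

*Combining the ranges.* After the initially tight bins, $W\le3W_0$. Divide the initially loose bins according to their ranges. A range in which neither execution places an item changes nothing, and there are at most $\nu$ others. So $W\le3\cdot25^\nu W_0$ throughout, which proves (i). The difference in (ii) is at most
$$\frac{W_0}{a}\Bigl(2+3\cdot86\sum_{l=0}^{\nu-1}25^l\Bigr)\le\frac Za.$$

For (iii) we may assume $r\le1$. Apply the preceding argument to the bins of initial room less than $r$, truncating the last range at $r$. The lists reaching the remaining bins have $W\le3\cdot25^\nu W_0$. Now use (7) for $[r,\infty)$. All of the $m$ bins used, except possibly the last, end with room less than $b\le r$. So $G_+(r)$ is $G(r)-m$ or $G(r)-m+1$, and
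$$|G_+(r)-G_+'(r)|\le\psi/r+4W/r+1\le5W/r\le Z/r.\qquad■$$

To control rooms much smaller than the items, we have to divide a phase into many windows. We first bound the distance on large rooms at all intermediate times. The errors of the windows then add, instead of multiplying.

*Proof of Lemma 4.1.* Put $u=2^{-i}$, $D=d(X,X')$, $\Lambda=\lambda+\lambda'$, and
$$Z=2\cdot25^{\Lambda+1}(\Psi+uD+1).$$
For $u\le\theta\le2u$, let $G_\theta$ and $G_\theta'$ be the states after the items in $[\theta,2u)$ have been processed. For $\theta<2u$, Lemma 5.1 applies to this window with $\nu=\Lambda$. It gives $u\,d(Y,Y')\le Z$ and
$$r|G_\theta(r)-G'_\theta(r)|\le2Z\qquad(u\le r\le\theta\ \text{ or }\ r\ge2u).\tag{8}$$
For $\theta=2u$, (8) is immediate.

For $\theta<r<2u$, we claim that
$$G_\theta(r)\le\min_{\theta\le x\le r}G_x(x)\le G_\theta(r)+1.\tag{9}$$
The first inequality holds because rooms only decrease. For the second, if $G_\theta(r)=G_r(r)$ we take $x=r$. Otherwise, let $x\in[\theta,r)$ be the size of the last item processed that lowered the number of rooms at least $r$. Just before best fit placed this item, no room lay in $[x,r)$. So exactly $G_\theta(r)+1$ rooms were then at least $x$, and $G_x(x)\le G_\theta(r)+1$.

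By (8) and (9), for every $\theta\in[u,2u]$,
$$r|G_\theta(r)-G'_\theta(r)|\le5Z\qquad(r\ge u).\tag{10}$$

Finally, let $0<r<u$. Divide $[u,2u)$ into at most $2u/r$ half-open windows of length at most $r$. We apply Lemma 5.1(ii) to each. By (10) we may take $\psi=5Z$, and the two sublists in a window have distance at most $2D$.

We may also take $\nu=\Lambda+3$. Indeed, by (O), when a window starts each execution has at most one bin whose room is at least $2u$ and has changed during the phase. These two bins and the range $I_i$ account for the three additional ranges.

Each window therefore changes the difference between the states at $r$ by at most
$$25^{\Lambda+4}(5Z+4uD+1)/u\le6\cdot25^{\Lambda+4}Z/u.$$
Summing over the windows gives
$$r|G_u(r)-G_u'(r)|\le\Psi+12\cdot25^{\Lambda+4}Z.$$
Together with (10) and the bound on $d(Y,Y')$, this proves the lemma with $\kappa=25^7$. ■

## 6. RANDOM LISTS AND SAMPLING

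Theorem 2 applies to lists at small distance even if they have no item in common. This is the situation for independent samples. Let $\mu$ be a probability distribution on $(0,1)$, and in this section let $L_n$ be a list of $n$ independent draws from $\mu$.

We use two classical estimates. The inequality of Dvoretzky, Kiefer, and Wolfowitz (1956) implies
$$\mathbb E\sup_x\bigl|Q_{L_n}(x)-n\mu([x,1))\bigr|=O(\sqrt n),\tag{11}$$
with an absolute constant. Doob's maximal inequality implies that, for independent $0$–$1$ variables $\xi_1,\dots,\xi_M$ of mean $p$,
$$\mathbb E\max_{k\le M}\Bigl|\sum_{l\le k}(\xi_l-p)\Bigr|\le2\sqrt{pM}.\tag{12}$$
The existence of the limit in the next theorem is due to Rhee and Talagrand, although the proof does not use their results.

**THEOREM 4.** *Let $f_A(\mu)=\lim_n\mathbb E A(L_n)/n$. Uniformly in $\mu$,*
$$\mathbb E\left|\frac{\mathrm{FFD}(L_n)}n-f_{\rm FFD}(\mu)\right|=O\!\left(\frac{\log\log n}{\log n}\right),\qquad\mathbb E\left|\frac{\mathrm{BFD}(L_n)}n-f_{\rm BFD}(\mu)\right|=O(n^{-\delta}).$$
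*If $\mu$ is concentrated on $[\varepsilon,1)$, where $0<\varepsilon\le\frac12$, the expected error is $O(K_A(\varepsilon)/(\varepsilon\sqrt n))$. Conversely, for every large $n$ there is a finitely supported $\mu$, depending on $n$, with*
$$\bigl|\mathbb E\,\mathrm{FFD}(L_n)/n-f_{\rm FFD}(\mu)\bigr|=\Omega(\log\log n/\log n).$$

*Proof.* Let $N\ge n$, let $L_n$ and $L_N$ be independent samples, and put $p=n/N$. Pack $L_N^\varepsilon$ with $A$, and keep each non-empty bin independently with probability $p$. Let $L^*$ be the list of items in the bins kept.

A choice that is first fit, or best fit, among all bins remains so when other bins are discarded. For best fit, the resolution of ties does not affect the multiset of rooms. Hence $A(L^*)$ is the number of bins kept, and
$$\mathbb E|A(L^*)-pA(L_N^\varepsilon)|\le\sqrt n.$$

A bin holds at most $1/\varepsilon$ items. For each $g\le1/\varepsilon$, order the bins that have a $g$th item by the size of that item, and apply (12). Summing over $g$ gives
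$$\mathbb E\sup_x|Q_{L^*}(x)-pQ_{L_N^\varepsilon}(x)|\le2\sqrt n/\varepsilon.$$
With (11) for both samples, we obtain $\mathbb E\,d(L^*,L_n^\varepsilon)=O(\sqrt n/\varepsilon)$. Therefore
$$\mathbb E\left|\frac{A(L_n^\varepsilon)}n-\frac{A(L_N^\varepsilon)}N\right|=O\!\left(\frac{K_A(\varepsilon)}{\varepsilon\sqrt n}\right).\tag{13}$$

Take $\varepsilon=\eta_A(n)$. By (2), the right side is $O(\eta_A(n))$. The expected absolute difference between the average item sizes of the two samples is $O(n^{-1/2})$. Lemma 3.1 now gives
$$\mathbb E|A(L_n)/n-A(L_N)/N|=O(\eta_A(n)).$$
So the numbers $\mathbb EA(L_N)/N$ form a Cauchy sequence. By independence and Jensen's inequality, we may replace $A(L_N)$ by its expectation in the last display. Letting $N\to\infty$ proves the uniform bounds. If $\mu$ is concentrated on $[\varepsilon,1)$, we apply the same step directly to (13).

For the lower bound, use Theorem 1 with $R=\lceil2\log_2n\rceil$, and put $\ell=|L|$. Let $\mu$ and $\mu'$ be the distributions of a uniformly chosen item of $L(1,0)$ and of $L(1,1)$. By (11), a sample of $N\ell$ items from $\mu$ has expected distance $O(\sqrt{N\ell})$ from $L(N,0)$. The corresponding statement holds for $\mu'$ and $L(N,N)$. Letting $N\to\infty$ and using Theorem 2, we find
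$$f_{\rm FFD}(\mu)=\frac{2^R-1}{\ell},\qquad f_{\rm FFD}(\mu')\ge\frac{2^R-1+\varepsilon_R2^R}{\ell+1}.$$
These limits differ by at least $\varepsilon_R/5-2^{-R}$.

On the other hand, $\mu$ and $\mu'$ have total variation distance at most $1/(\ell+1)\le n^{-2}$. Samples of size $n$ can thus be coupled to agree with probability at least $1-1/n$, and the two values of $\mathbb E\,\mathrm{FFD}(L_n)/n$ differ by at most $1/n$. One of them is at distance $\Omega(\varepsilon_R)$ from its limit. ■

We end with an algorithmic consequence. An algorithm is given the length $n$ of an unsorted list, and a *probe* returns the size of the item in a chosen position. The task is to estimate $A(L)$ within $\varepsilon n$ with probability at least $\frac23$.

**THEOREM 5.** *As $\varepsilon\to0$, the number of probes needed for this task, in the worst case over lists of all lengths, is $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ for FFD and at most $(1/\varepsilon)^{O(1)}$ for BFD.*

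*Proof.* Choose $k$ so that $\eta_A(k)$ is a sufficiently small constant multiple of $\varepsilon$. This $k$ obeys the stated upper bounds. If $n\le k$, read the whole list. Otherwise, draw $k$ items uniformly with replacement, pack them with $A$, and multiply the number of bins by $n/k$.

Let $\mu$ be the distribution of a uniformly chosen item of $L$. By (11), a sample $L_n$ from $\mu$ has expected distance $O(\sqrt n)$ from $L$. So (1), (2), and Theorem 4 give $|A(L)/n-f_A(\mu)|=O(\eta_A(n))$. By Theorem 4 for samples of size $k$, the expected error of our estimate is $O(n\,\eta_A(k))$. Markov's inequality completes the upper bound.

For the lower bound, take the largest $R$ with $\varepsilon_R\ge11\varepsilon$. Compare $L(1,1)$ with the list obtained from it by changing the size of the item $\alpha$ to $1-\varepsilon_R/2$. In the second list this item occupies a bin alone, so FFD uses $2^R$ bins. Both lists have the same length $n$, with $2^R\le n\le5\cdot2^R$. For small $\varepsilon$, their FFD counts differ by at least $\varepsilon_Rn/5-1>2\varepsilon n$.

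Present the two lists in the same uniformly random order. An algorithm making $k$ probes finds the position at which they differ with probability at most $k/n$, and otherwise it behaves identically on both. It must therefore have
$$k\ge n/3\ge2^R/3=(1/\varepsilon)^{\Omega(1/\varepsilon)}.\qquad■$$

For FFD, the upper and lower bounds in Theorems 3 and 4 agree up to constant factors, and those in Theorem 5 agree up to the constant in the exponent. For BFD we have proved only upper bounds. The true order of its largest one-item anomaly remains open.
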